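\documentclass[leqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\gr}{\overline{\nabla}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\Bw}{\bm{w}}
\newcommand{\Be}{\bm{e}}
\newcommand{\Bp}{\bm{p}}
\newcommand{\Br}{\bm{r}}
\newcommand{\Bx}{\bm{x}}
\newcommand{\Bz}{\bm{z}}
\newcommand{\Ba}{\bm{a}}
\newcommand{\BX}{\bm{X}}
\newcommand{\BY}{\bm{Y}}
\newcommand{\BZ}{\bm{Z}}
\newcommand{\Ah}{\mathscr{A}_h^n}
\newcommand{\Jh}{\mathscr{J}_h^n}
\newcommand{\Oe}{\Omega_\eta^n}
\newcommand{\Oh}{\Omega_h^n}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\TN}[1]{|\!|\!|#1|\!|\!|}
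\newcommand{\jump}[1]{[\![#1]\!]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title[A short convergence proof for shape gradient flow]{A short convergence proof for an unfitted finite element approximation of shape gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Gong, Ma and Zhang approximated the $H^1$ shape gradient flow of a planar tracking problem by cut finite elements of degree $k\ge2$ on a domain bounded by a moving cubic spline. We give a short proof of their $H^1$ error bound $O(\tau+h^k)$. We parametrize the spline domain exactly over the initial domain. One change of variables then gives the consistency of all three elliptic equations, and one Gronwall argument finishes the proof. We keep their mesh assumption and their smoothness assumptions, including the $H^{k+1}$ bounds used in their proof. The time step $\tau$ and the control point spacing $\eta$ need only be $O(h^2)$, and the error is then $O(\tau+h^k+h\eta)$. The discrete flow map, which serves only the analysis, is defined by extrapolating the discrete velocity across one layer of elements. For the original extension by zero, the bound for the flow map is obtained outside a boundary strip of width $\eta$, and everywhere under an inclusion on which the original proof also relies.

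\medskip
\noindent{\bf Keywords:} Shape optimization, shape gradient flow, unfitted finite element method, cubic spline, error estimate

\section{Introduction}

A PDE-constrained shape optimization problem asks for a domain $\Omega$ that minimizes a functional such as
\[
J(\Gamma)=\frac12\int_\Omega|u-u_d|^2\D x,\qquad \Gamma=\partial\Omega,
\]
where $u$ solves a boundary value problem in $\Omega$. The theory and the usual algorithms are described in \cite{ADJ,DZ}.

Convergence has been studied from several sides. Error estimates for optimal shapes with a parametrized boundary were derived from second-order optimality conditions in \cite{EHS,KV}, and a discrete steepest descent iteration was analyzed in \cite{DHH}. Gong, Li and Rao \cite{GLR} replaced the iteration by a gradient flow and proved optimal rates for finite elements whose mesh moves with the domain.

Unfitted methods keep the mesh fixed and use a ghost penalty \cite{Burman} to control small cut elements. For a prescribed motion, Ma, Zhang and Zheng \cite{MZZ} analyzed such a method with a boundary tracked by cubic splines. When the motion depends on the solution, the errors in the domain and in the solution feed each other. Semidiscrete unfitted schemes of this kind, with degree $k\ge3$, were recently analyzed by Fern\'andez, Li and Olshanskii \cite{FLO} for fluid--structure interaction and by Burman and Li \cite{BL} for a level set model.

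The work closest to ours is that of Gong, Ma and Zhang \cite{GMZ}, to whom the scheme and the error estimate studied here are due. Their proof compares three domains: the exact domain, the image of the initial domain under a discrete flow map, and the spline domain. The first two are joined by a family of intermediate domains, along which the terms of the equations are differentiated. The last two are compared by strip estimates for finite element functions. The argument runs under four induction hypotheses. Families of intermediate geometries are also used in \cite{BL,FLO}.

In this paper we give a shorter proof, based on two observations. First, a correction in a strip of width $\eta$ turns the discrete flow map into a bi-Lipschitz map of the initial domain $\Omega^0$ \emph{onto the spline domain}. The consistency error of every equation is then the difference of two pull-backs of one Lipschitz field. Second, both this correction and the flow map error are controlled by the norm
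\begin{equation}\label{norm}
\TN{\bm v}:=\N{\bm v}_{H^1(\Omega^0)}+h\N{\bm v}_{W^{1,\infty}(\Omega^0)},
\end{equation}
and a Gronwall argument closes in this norm under a single induction hypothesis. No intermediate domains, material derivatives or strip estimates for finite element functions are needed. We also avoid the inverse inequality that \cite{GMZ} applies to the flow map error, which is not a finite element function on the fixed mesh. As a by-product, for the same mesh assumption and smooth solutions, the condition $\eta=O(h^{k+1/2})$ of \cite{GMZ} is relaxed to $\eta=O(h^{\max\{2,k-1\}})$.

Our statement differs from the wording of \cite[Theorem 4.1]{GMZ} in two places, and in both it follows what the proof there uses. We list the $H^{k+1}$ regularity of the solution, without which the estimate is false (Remark \ref{rem:reg}). We also define the discrete flow map by extrapolating the velocity beyond the active mesh, because the extension by zero lacks the stability attributed to it in \cite{GMZ}. The computed solution is unaffected. Remark \ref{rem:ext} says exactly what we obtain for the extension by zero.

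The individual tools are known. Transport to a fixed domain is the classical device of shape calculus \cite{DZ}, and correcting a map near the boundary is familiar from curved finite elements \cite{Lenoir}. We use the tensor form of the shape derivative \cite{LS}, polynomial extrapolation as in \cite{BVM,BHL}, and a perturbation argument of Strang type \cite{Ciarlet}. Recovering $W^{1,\infty}$ bounds from $H^1$ bounds inside an induction goes back at least to \cite{KLLP} for solution-driven motion.

Below, $C$ and the constants in $O(\cdot)$ may depend on $T$, the data, the exact solution and the fixed parameters of the method, but not on $h$, $\tau$, $\eta$ or the time level $n$. We write $(\cdot,\cdot)_\Omega$ for the $L^2$ inner product and $\gr v:=(v,\nabla v)\in\R^3$, so that $(\gr v,\gr\chi)_\Omega$ is the $H^1$ inner product.

Section 2 recalls the flow and Section 3 the scheme. The theorem is stated and proved in Section 4, and Section 5 contains closing comments.

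\section{PDE-constrained shape optimization problems}

As in the analysis of \cite{GMZ}, we take the functional $J$ above, in the plane, with given functions $f$ and $u_d$. The state $u$ and the adjoint state $p$ solve
\[
-\Delta u+u=f,\quad -\Delta p+p=u-u_d\quad\text{in }\Omega,\qquad \partial_{\bm n}u=\partial_{\bm n}p=0\quad\text{on }\Gamma .
\]
Let $\bm\epsilon_1,\bm\epsilon_2$ be the coordinate unit vectors. The distributed Eulerian derivative \cite[(2.4)]{GMZ} in the direction $\bm v=(v_1,v_2)$ can be written as $\mathrm dJ(\Gamma;\bm v)=\sum_{i=1}^2(S_i,\gr v_i)_\Omega$, where $S_i=(S_i^0,\bm S_i')$ and
\begin{align*}
S_i^0&=p\,\partial_if-(u-u_d)\,\partial_iu_d,\\
\bm S_i'&=\partial_iu\,\nabla p+\partial_ip\,\nabla u+\big(\tfrac12|u-u_d|^2-\nabla u\cdot\nabla p-up+fp\big)\bm\epsilon_i .
\end{align*}
We only need that $S_i$ is a polynomial in $\gr u$ and $\gr p$ whose coefficients are polynomials in $\gr f$ and $\gr u_d$.

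The $H^1$ shape gradient flow \cite{GLR} moves the domain with the velocity $\Bw=(w_1,w_2)$ that represents $-\mathrm dJ$ in $H^1$. Put
\begin{equation}\label{G}
G_u=(f,\bm0),\qquad G_p=(u-u_d,\bm 0),\qquad G_{w_i}=-S_i .
\end{equation}
Then all the elliptic equations have the same form, and the flow is given for $t\in[0,T]$ by
\begin{gather}
(\gr v,\gr\chi)_{\Omega(t)}=(G_v,\gr\chi)_{\Omega(t)}\qquad\forall\chi\in H^1(\Omega(t)),\quad v\in\{u,p,w_1,w_2\},\label{exact}\\
\partial_t\ph=\Bw\circ\ph,\qquad\ph(\cdot,0)=\mathrm{id},\qquad\Omega(t)=\ph(\Omega^0,t).\label{flow}
\end{gather}
The initial domain $\Omega^0$ is the interior of a Jordan curve $\Gamma^0$, and $\overline{\Omega(t)}$ stays in a fixed bounded open set $D$.

\section{The unfitted finite element method}

We recall the scheme of \cite{GMZ}. Let $\tau=T/N$ and $t_n=n\tau$.

\subsection{Interface tracking and meshes}
Let $\bm\gamma$ be the periodic arc length parametrization of $\Gamma^0$, and let $\eta$ be the length of $\Gamma^0$ divided by the number of control points. The initial control points are $\Bp_j^0=\bm\gamma(j\eta)$, indexed cyclically. Given the points $\Bp_j^n$, let $\BZ^n$ be the periodic $C^2$ cubic spline with
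\[
\BZ^n(L_j)=\Bp_j^n,\qquad L_0=0,\qquad L_{j+1}-L_j=\ell_j:=|\Bp_{j+1}^n-\Bp_j^n| .
\]
Its image is $\Gamma_\eta^n$, and the enclosed open set is $\Oe$.

The background mesh $\mathcal T_h$ is a uniform partition of $\overline D$ into closed squares of side $h$. A square is \emph{active} if it meets $\Oe$, and an active square is \emph{cut} if it meets $\Gamma_\eta^n$. The interior of the union of the active squares is $\Oh$. The set $\mathcal E_{h,B}^n$ consists of the edges of cut squares that do not lie on $\partial\Oh$. Let $Q_k$ denote the polynomials of degree at most $k$ in each variable, and let $V_h^n$ be the space of continuous functions on $\overline{\Oh}$ that belong to $Q_k$ on each active square. Lagrange interpolation into $V_h^n$ is denoted by a hat.

\subsection{Fully discrete scheme}
For a fixed $\alpha>0$ define
\begin{align*}
\Jh(v,\chi)&=\alpha\sum_{E\in\mathcal E_{h,B}^n}\sum_{s=1}^kh^{2s-1}\int_E\jump{\partial_{\bm n}^sv}\,\jump{\partial_{\bm n}^s\chi},\\
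\Ah(v,\chi)&=(\gr v,\gr\chi)_{\Oe}+\Jh(v,\chi),
\end{align*}
where $\jump{\cdot}$ is the jump across $E$. Let $G_{v,h}^n$ be the field \eqref{G} with $u_h^n,p_h^n$ in place of $u,p$. One step of the method computes $v_h^n\in V_h^n$ for $v=u,p,w_1,w_2$, in this order, from
\begin{equation}\label{scheme}
\Ah(v_h^n,\chi)=(G_{v,h}^n,\gr\chi)_{\Oe}\qquad\forall\chi\in V_h^n,
\end{equation}
and then sets $\Bp_j^{n+1}=\Bp_j^n+\tau\Bw_h^n(\Bp_j^n)$.

We retain the mesh assumption of \cite{GMZ,MZZ} at every time level at which $\Oe$ is defined.

\begin{Assumption}\label{mesh}
There are constants $I$ and $\kappa>0$, independent of $h,\tau,\eta,n$, with the following property. Each cut square starts a chain of at most $I$ active squares, in which neighbors share an edge in $\mathcal E_{h,B}^n$ and the last square contains a disk of radius $\kappa h$ lying in $\Oe$.
\end{Assumption}

For $\chi\in V_h^n$, $v\in H^{k+1}(D)$ and $k\ge2$ we have the standard estimates
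\begin{gather}
\N{\chi}_{H^1(\Oh)}^2\le C\Ah(\chi,\chi),\qquad h\N{\chi}_{W^{1,\infty}(\Oh)}\le C\N{\chi}_{H^1(\Oh)},\label{coer}\\
\N{v-\hat v}_{H^1(\Oh)}+h\N{v-\hat v}_{W^{1,\infty}(\Oh)}+\Jh(\hat v,\hat v)^{1/2}\le Ch^k\N{v}_{H^{k+1}(D)}.\label{interp}
\end{gather}
The first is the ghost penalty inequality \cite[Lemma 4.2]{MZZ}, and it makes \eqref{scheme} uniquely solvable. We recall why it holds. The polynomials $\chi|_K$ and $\chi|_{K'}$ on two squares with a common edge $E$ differ by $\sum_{s=1}^k\jump{\partial_{\bm n}^s\chi}y^s/s!$, where $y$ is the signed distance to the line through $E$. So $\N{\chi}_{H^1(K)}^2$ is bounded by a multiple of $\N{\chi}_{H^1(K')}^2$ plus the penalty on $E$. One follows the chain, uses the equivalence of polynomial norms on the last square and its disk, and notes that each square lies in boundedly many chains. The second estimate in \eqref{coer} is the inverse inequality. Estimate \eqref{interp} follows from the Bramble--Hilbert lemma \cite{Ciarlet}. For the last term the lemma is applied on $K\cup K'$, since the jumps of $\hat v$ vanish when $v$ is a polynomial of degree $k$.

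The error in the geometry is measured with the discrete flow map
\begin{equation}\label{dflow}
\ph_h^0=\mathrm{id},\qquad\ph_h^{n+1}=\ph_h^n+\tau\Bw_h^n\circ\ph_h^n\qquad\text{on }\overline{\Omega^0},
\end{equation}
which is never computed. Its definition requires an extension of $\Bw_h^n$ to a finite element function on $D$. Call an inactive square \emph{adjacent} if it meets $\overline{\Oh}$. For each Lagrange node $\Ba$ of an adjacent square, choose an active square $K_{\Ba}$ nearest to $\Ba$, and assign to $\Ba$ the value there of the polynomial $\Bw_h^n|_{K_{\Ba}}$. This does not alter the values in $\overline{\Oh}$. All remaining nodes outside $\overline{\Oh}$ receive the value zero. The maps $\ph_h^n$ are Lipschitz, and $\Bp_j^n=\ph_h^n(\Bp_j^0)$.

\section{Error analysis}

The functions $u,p,\Bw$ are extended to $D$, and a superscript $n$ denotes the value at $t_n$. The errors are
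\[
\Be_\phi^n=\ph_h^n-\ph^n,\qquad e_u^n=u_h^n-\hat u^n,\qquad e_p^n=p_h^n-\hat p^n,\qquad\Be_w^n=\Bw_h^n-\hat{\Bw}^n .
\]
Let $\Sigma_\eta=\{\Bx\in\Omega^0:\dist(\Bx,\Gamma^0)<\eta\}$.

\begin{Theorem}\label{main}
Let $k\ge2$, let $\Gamma^0$ be of class $C^2$, and let $f,u_d\in C^2(\overline D)$ and $\ph\in C^2([0,T];C^1(\overline{\Omega^0}))$. Let $u,p,\Bw\in C([0,T];C^k(\overline D))$ be bounded in $H^{k+1}(D)$ uniformly in $t$. Suppose that Assumption \ref{mesh} holds and that $\tau+\eta\le c_0h^2$ for a fixed $c_0$. Then, for all sufficiently small $h$ and all $0\le n\le N$, the spline $\Gamma_\eta^n$ is a Jordan curve and
\begin{equation}\label{error}
\N{\Be_\phi^n}_{H^1(\Omega^0)}+\N{e_u^n}_{H^1(\Oh)}+\N{e_p^n}_{H^1(\Oh)}+\N{\Be_w^n}_{H^1(\Oh)}\le C(\tau+h^k+h\eta).
\end{equation}
In particular, the bound is $C(\tau+h^k)$ when $\tau=O(h^k)$ and $\eta=O(h^{k+1/2})$.

If $\tilde\ph{}_h^n$ is defined by \eqref{dflow} with any other extension of the discrete velocities, then $\tilde\ph{}_h^n=\ph_h^n$ on $\Omega^0\setminus\Sigma_\eta$. The two maps agree on all of $\Omega^0$ if
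\begin{equation}\label{incl}
\tilde\ph{}_h^m(\Omega^0)\subset\overline{\Omega_h^m}\qquad\text{for all }m<n .
\end{equation}
\end{Theorem}

\begin{Remark}\label{rem:reg}
The bounds in $H^{k+1}$ and the second derivatives of $u_d$ are not listed in \cite[Theorem 4.1]{GMZ}, but both are used in its proof. Bounds in $C^k$ alone do not suffice. Take $f=u_d=0$ and the unit disk, so that the exact and discrete solutions vanish, and extend $u$ by the $C^k$ function $(|\Bx|-1)_+^{k+1/4}$. On each vertical grid line with $\frac12\le x_1\le\frac34$, let $\Ba$ be the highest vertex in $\Omega_\eta^0$. The square with lower left corner $\Ba$ is active. Since $\Gamma_\eta^0$ lies within $O(\eta^2)$ of the circle, we have $|\Ba|\le1+O(\eta^2)$ and $|\Ba+(h,h)|\ge1+h/3$. Thus $\nabla\hat u^0$ has $L^2$ norm at least $ch^{k+1/4}$ on each of at least $c/h$ active squares, for some $c>0$. Hence $\N{e_u^0}_{H^1(\Omega_h^0)}\ge c^{3/2}h^{k-1/4}$.
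\end{Remark}

\begin{Remark}\label{rem:ext}
The last three terms of \eqref{error} do not depend on how $\Bw_h^n$ is extended. In \cite{GMZ} all nodes outside $\overline{\Oh}$ receive the value zero, and this extension is said to be $H^1$-stable. It is not, since a nonzero constant acquires an $H^1$ norm of order $h^{-1/2}$. The proofs of \cite[Lemmas 4.3 and 4.4]{GMZ} estimate the discrete velocity along the discrete flow by norms over $\Oh$ alone, and so rely on \eqref{incl}. In that situation Theorem \ref{main} gives the whole of \eqref{error} for the extension by zero. If \eqref{incl} fails, we make no claim about the flow map of that extension inside $\Sigma_\eta$.
\end{Remark}

We prepare the proof with two standard facts. Multiplying $f,u_d,u,p,\Bw$ by a cut-off function equal to one near $\bigcup_t\overline{\Omega(t)}$, we may regard them as compactly supported in $\R^2$. This has no effect on the squares used below, which lie within $O(h^{1/2})$ of $\Omega(t_n)$ by \eqref{close}. As the flow of a $C^2$ field, $\ph^n$ is then an orientation-preserving diffeomorphism, and $\ph^n$ and its inverse have uniformly bounded first and second derivatives. Next, because $\Gamma^0$ is $C^2$, the norm of $W^{1,\infty}(\Omega^0)$ is equivalent to the Lipschitz norm on $\overline{\Omega^0}$. For small $\eta$ we also have $|\Sigma_\eta|\le C\eta$, and the nearest point projection $\bm\pi:\overline{\Sigma_\eta}\to\Gamma^0$ has a bounded derivative.

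The proof is an induction on the single hypothesis
\begin{equation}\label{hyp}
\TN{\Be_\phi^n}\le h^{3/2},
\end{equation}
with the norm \eqref{norm}. In the next four lemmas we fix a level $n$ at which $\ph_h^n$ is defined and \eqref{hyp} holds. We take $h$ below a threshold independent of $n$, and put
\[
\delta_n:=\TN{\Be_\phi^n}+h^k+h\eta\le2h^{3/2}.
\]

\subsection{Construction of the auxiliary map}

\begin{Lemma}\label{lem:map}
The spline $\Gamma_\eta^n$ is a Jordan curve. There is a bi-Lipschitz map $\BX$ of $\Omega^0$ onto $\Oe$, with uniform constants and $\det\nabla\BX>0$ a.e., such that
\[
\BX=\ph_h^n\ \text{ on }\Omega^0\setminus\Sigma_\eta,\qquad\N{\BX-\ph_h^n}_{L^\infty(\Omega^0)}<h,\qquad\N{\BX-\ph^n}_{H^1(\Omega^0)}\le C\delta_n .
\]
\end{Lemma}

\begin{proof}
Put $\lambda=\eta+\N{\Be_\phi^n}_{W^{1,\infty}(\Omega^0)}$, so that $\lambda\le\delta_n/h\le2h^{1/2}$. The curve $\bm c=\ph^n\circ\bm\gamma$ satisfies $1/C\le|\bm c'|\le C$ and $|\bm c''|\le C$, and $(\ph_h^n\circ\bm\gamma)'=\bm c'+O(\lambda)$ a.e. Hence
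\[
\bm q_j:=(\Bp_{j+1}^n-\Bp_j^n)/\eta=\bm c'(s)+O(\lambda)\qquad\text{for }|s-j\eta|\le\eta .
\]
So $\ell_j=\eta|\bm q_j|$ is comparable to $\eta$, and the unit chords $\bm d_j=\bm q_j/|\bm q_j|$ satisfy $\bm d_j-\bm d_{j-1}=O(\lambda)$.

Write $\BZ=\BZ^n$ and $\bm M_j=\BZ''(L_j)$. Continuity of $\BZ'$ at the knots gives the usual spline equations \cite{ANW}
\[
\ell_{j-1}\bm M_{j-1}+2(\ell_{j-1}+\ell_j)\bm M_j+\ell_j\bm M_{j+1}=6(\bm d_j-\bm d_{j-1}).
\]
Taking $j$ with $|\bm M_j|$ maximal, we find $|\BZ''|\le C\lambda/\eta$. The mean of $\BZ'$ over $[L_j,L_{j+1}]$ is $\bm d_j$, so $\BZ'=\bm d_j+O(\lambda)$ on this interval. Let $\sigma$ be the piecewise linear function with $\sigma(j\eta)=L_j$. On $(j\eta,(j+1)\eta)$ we have $\sigma'=|\bm q_j|$, and therefore $(\BZ\circ\sigma)'=\bm q_j+O(\lambda)=\bm c'+O(\lambda)$.

It follows that the function $\bm b$ on $\Gamma^0$ defined by $\bm b\circ\bm\gamma=\BZ\circ\sigma-\ph_h^n\circ\bm\gamma$ has Lipschitz constant $O(\lambda)$. It vanishes at the control points, so $|\bm b|\le C\lambda\eta$. Set
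\[
\BX=\ph_h^n+\big(1-\dist(\cdot,\Gamma^0)/\eta\big)_+\,\bm b\circ\bm\pi .
\]
The added term is supported in $\overline{\Sigma_\eta}$. It is bounded by $C\lambda\eta<h$, and its gradient by $C\lambda$. Since $\eta^{1/2}\le Ch$, we obtain
\begin{equation}\label{close}
\begin{aligned}
\N{\BX-\ph^n}_{H^1(\Omega^0)}&\le\N{\Be_\phi^n}_{H^1(\Omega^0)}+C\eta^{1/2}\lambda\le C\delta_n,\\
\N{\BX-\ph^n}_{W^{1,\infty}(\Omega^0)}&\le C\lambda\le Ch^{1/2}.
\end{aligned}
\end{equation}
By the second bound, $\BX$ inherits from $\ph^n$ the bi-Lipschitz property on $\overline{\Omega^0}$ and the sign of the Jacobian. Thus $\Gamma_\eta^n=\BX(\Gamma^0)$ is a Jordan curve. By invariance of domain, $\BX(\Omega^0)$ is a bounded connected open set with boundary $\Gamma_\eta^n$, so it equals $\Oe$.
\end{proof}

\subsection{Consistency estimate}

\begin{Lemma}\label{lem:cons}
Let $v\in\{u,p,w_1,w_2\}$ and $R=G_v^n-\gr v^n$. Then
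\[
|(R,\gr\chi)_{\Oe}|\le C\delta_n\N{\chi}_{H^1(\Oe)}\qquad\forall\chi\in H^1(\Oe).
\]
\end{Lemma}

\begin{proof}
The field $R=(R^0,\bm R')$ is bounded and Lipschitz, uniformly in $n$, because $f,u_d,u^n,p^n,\Bw^n$ are bounded in $C^2$. For $\BY=\BX$ and $\BY=\ph^n$, a change of variables gives
\[
(R,\gr\chi)_{\BY(\Omega^0)}=(P_{\BY},\gr(\chi\circ\BY))_{\Omega^0},\qquad
P_{\BY}:=\big(\det(\nabla\BY)\,R^0\circ\BY,\ \adj(\nabla\BY)\,\bm R'\circ\BY\big),
\]
where $\adj$ is the adjugate matrix. For $\BY=\ph^n$ the left-hand side vanishes by \eqref{exact}. Thus $(P_{\ph^n},\gr\zeta)_{\Omega^0}=0$ for every $\zeta\in H^1(\Omega^0)$, and
\[
(R,\gr\chi)_{\Oe}=(P_{\BX}-P_{\ph^n},\gr(\chi\circ\BX))_{\Omega^0}.
\]
Since $\nabla\BX$ and $\nabla\ph^n$ are bounded, $|P_{\BX}-P_{\ph^n}|\le C(|\BX-\ph^n|+|\nabla\BX-\nabla\ph^n|)$ a.e. The Cauchy--Schwarz inequality and Lemma \ref{lem:map} give the claim.
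\end{proof}

\subsection{Stability estimate}

\begin{Lemma}\label{lem:stab}
For $v\in\{u,p,w_1,w_2\}$,
\begin{equation}\label{stab}
\N{v_h^n-\hat v^n}_{H^1(\Oh)}+\N{v_h^n-v^n}_{H^1(\Oh)}+h\N{v_h^n-v^n}_{W^{1,\infty}(\Oh)}\le C\delta_n .
\end{equation}
\end{Lemma}

\begin{proof}
Let $\chi=v_h^n-\hat v^n$. By \eqref{scheme},
\[
\Ah(\chi,\chi)=\big(G_{v,h}^n-G_v^n+R+\gr(v^n-\hat v^n),\gr\chi\big)_{\Oe}-\Jh(\hat v^n,\chi).
\]
Lemma \ref{lem:cons}, \eqref{interp} and the Cauchy--Schwarz inequality yield
\[
\Ah(\chi,\chi)^{1/2}\le C\delta_n+\N{G_{v,h}^n-G_v^n}_{L^2(\Oe)} .
\]
In view of \eqref{coer} and \eqref{interp}, estimate \eqref{stab} follows once the last norm is known to be $O(\delta_n)$.

For $v=u$ this norm is zero. For $v=p$ it equals $\N{u_h^n-u^n}_{L^2(\Oe)}$, which has just been bounded. These two cases of \eqref{stab} show that $\gr u_h^n$ and $\gr p_h^n$ are uniformly bounded, because $\delta_n/h\le2h^{1/2}$. Since $S_i$ is a polynomial with bounded coefficients, the norm for $v=w_i$ is then at most
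\[
C\N{u_h^n-u^n}_{H^1(\Oe)}+C\N{p_h^n-p^n}_{H^1(\Oe)}\le C\delta_n .\qedhere
\]
\end{proof}

\subsection{Estimate for the flow map}

\begin{Lemma}\label{lem:step}
If $n<N$, then $\TN{\Be_\phi^{n+1}}\le\TN{\Be_\phi^n}+C\tau(\delta_n+\tau)$.
\end{Lemma}

\begin{proof}
Put $\Br=\Bw_h^n-\Bw^n$ and $\mu=\delta_n/h$, and note that $\mu\ge h^{k-1}$. By \eqref{stab}, $|\Br|+|\nabla\Br|\le C\mu$ on the active squares.

We first extend this bound to an adjacent square $K$. As $\Oe$ is a bi-Lipschitz image of $\Omega^0$, the function $\Br$ has Lipschitz constant $C\mu$ on $\Oe$. Every active square meets $\Oe$, so
\[
|\Br(\Bx)-\Br(\Bz)|\le C\mu(|\Bx-\Bz|+h)\qquad\text{for }\Bx,\Bz\in\overline{\Oh}.
\]
Fix $\Bz\in K\cap\overline{\Oh}$, and let $\bm g$ be $\Br(\Bz)$ plus the Taylor polynomial of $\Bw^n$ of degree $k-1$ at $\Bz$. For each node $\Ba$ of $K$, the square $K_{\Ba}$ lies within $5h$ of $\Bz$. Hence $|\Bw_h^n-\bm g|\le C(h\mu+h^k)\le Ch\mu$ on $K_{\Ba}$. The components of $\Bw_h^n|_{K_{\Ba}}-\bm g$ lie in $Q_k$, so by equivalence of norms the same bound holds for the extrapolated value at $\Ba$. All nodal values of $\Bw_h^n-\bm g$ on $K$ are thus $O(h\mu)$, and
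\[
\N{\Br}_{W^{1,\infty}(K)}\le\N{\Bw_h^n-\bm g}_{W^{1,\infty}(K)}+\N{\bm g-\Bw^n}_{W^{1,\infty}(K)}\le C\mu .
\]

By Lemma \ref{lem:map}, $\ph_h^n(\Omega^0)$ lies in the interior of the union of the active and adjacent squares, and $\nabla\ph_h^n$ is bounded by \eqref{hyp}. Therefore $\N{\Br\circ\ph_h^n}_{W^{1,\infty}(\Omega^0)}\le C\mu$. We use this on $\Sigma_\eta$, and we use $\ph_h^n=\BX$ elsewhere. With \eqref{stab} we get
\begin{equation}\label{vel}
\TN{\Br\circ\ph_h^n}\le C\N{\Br}_{H^1(\Oe)}+C(\eta^{1/2}+h)\mu\le C\delta_n .
\end{equation}

Finally, \eqref{flow} and \eqref{dflow} give
\[
\Be_\phi^{n+1}=\Be_\phi^n+\tau\,\Br\circ\ph_h^n+\tau(\Bw^n\circ\ph_h^n-\Bw^n\circ\ph^n)-\big(\ph^{n+1}-\ph^n-\tau\partial_t\ph(\cdot,t_n)\big).
\]
The last bracket is $O(\tau^2)$ in $W^{1,\infty}(\Omega^0)$ by Taylor's formula. Since $\Bw^n$ is bounded in $C^2$, the function $\Bw^n\circ\ph_h^n-\Bw^n\circ\ph^n$ and its gradient are bounded a.e.\ by $C(|\Be_\phi^n|+|\nabla\Be_\phi^n|)$. Its norm \eqref{norm} is thus at most $C\delta_n$. Together with \eqref{vel} this proves the lemma.
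\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $\mathrm E=\tau+h^k+h\eta$, so that $\mathrm E=O(h^2)$. Since $\Be_\phi^0=0$, hypothesis \eqref{hyp} holds for $n=0$. Suppose that it holds for all $n\le m$, where $m<N$. By Lemma \ref{lem:map} and \eqref{coer}, the scheme is well defined at these levels. Lemma \ref{lem:step} gives
\[
\TN{\Be_\phi^{n+1}}\le(1+C_1\tau)\TN{\Be_\phi^n}+C_1\tau\mathrm E,\qquad0\le n\le m,
\]
with $C_1$ independent of $m$. Hence $\TN{\Be_\phi^{m+1}}\le e^{C_1T}\mathrm E$, which is at most $h^{3/2}$ for small $h$. So \eqref{hyp} holds at every level, and $\delta_n\le C\mathrm E$. Lemma \ref{lem:stab} now yields \eqref{error}.

All extensions of $\Bw_h^m$ agree on $\overline{\Omega_h^m}$. By induction on $m$, the two flow maps therefore agree at any point whose trajectory under either of them stays in these sets. This is so on $\Omega^0\setminus\Sigma_\eta$ by Lemma \ref{lem:map}, and on all of $\Omega^0$ under \eqref{incl}. \qed

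\section{Conclusion}

Under the assumptions of Theorem \ref{main}, the error estimate of Gong, Ma and Zhang follows from an exact parametrization of the spline domain, one change of variables and one Gronwall argument. The form of the shape derivative enters only through its polynomial dependence on the state, the adjoint state and their gradients. As in \cite{GMZ}, the result concerns a time interval on which the exact flow is smooth, and it does not cover the insertion or removal of control points.

\end{document}
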